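# Truncated polynomial Krylov methods: The exact region of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The truncated Arnoldi method approximates $f(A)b$ while orthogonalizing each new vector against only $k$ predecessors. Its Ritz values can leave the field of values of $A$, which has obstructed an a priori convergence theory. We associate with every compact convex set $\Omega$ an explicit larger convex set $\widehat\Omega$ and prove that it exactly describes the worst case for large $k$. If the field of values lies in $\Omega$, the method converges geometrically for every function analytic near $\widehat\Omega$, however ill-conditioned the basis becomes. Conversely, for every $z\in\widehat\Omega\setminus\Omega$ and every large $k$, it diverges for $(zI-A)^{-1}b$ on matrices arbitrarily close to normal matrices with spectrum in $\Omega$. For nearly Hermitian positive definite systems, the critical condition number is $10.17\ldots$. For the exponential $e^{tA}b$ of a nearly Hermitian matrix, the worst-case number of steps is linear in $t$, with constants independent of $k$. We also show that the convergence factor of the full Arnoldi method is recovered outside $\widehat\Omega$ when $A^*A-AA^*$ is small enough.

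## 1 Introduction

For nonsymmetric matrices, the cost of the Arnoldi process grows quadratically with the number of steps. A classical remedy is Saad's incomplete orthogonalization method [2], which keeps only the last $k$ vectors in the Gram–Schmidt step. This recurrence is used in software for exponential integrators [3], and it generates the basis in sketched Krylov methods [1, 4, 5]; see also the survey [6].

Palitta, Schweitzer and Simoncini [1] showed that the full, truncated and sketched approximations of $f(A)b$ are related by changes of basis and rank-one modifications of the projected matrix. These modifications create Ritz values outside the field of values $F(A)$. They argue, mainly for the sketched method, that distant Ritz values contribute little to the error. In their experiment the truncated method stagnates for a long time and then converges at almost the rate of the full method. This raises three questions. Where can the truncated Ritz values lie? Can they prevent convergence? Does a larger truncation length remove them?

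The existing theory does not answer these questions. For linear systems, the results of Jia [7] and of Simoncini and Szyld [8] involve the linear independence of the computed basis. Duintjer Tebbens and Meurant [11] prescribe spectra and residual norms for methods with non-orthogonal bases, without a constraint on $F(A)$. For the exponential, Koskela [9] and Vo and Sidje [10] give bounds based on the norm or the field of values of the projected matrix. For general $f$, Theorem 4.3 of Cortinovis, Kressner and Nakatsukasa [5] also involves that field of values; its authors note that the bound is hard to control, and they report failures. The recent papers [12, 13] concern corrected or restarted sketched methods.

In this work we answer the three questions in terms of one explicit set $\widehat\Omega$, built from a convex enclosure $\Omega$ of $F(A)$. For large $k$, all Ritz values lie near $\widehat\Omega$, and analyticity of $f$ there implies geometric convergence (Theorem 4.1). Our main result is the converse (Theorem 4.2): a pole at any point of $\widehat\Omega\setminus\Omega$ can cause divergence, for every large $k$. The set $\widehat\Omega$ does not depend on $k$, and it is strictly larger than $\Omega$. Hence no fixed truncation length, however large, restores the guarantees of the full Arnoldi method.

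The paper is organized as follows. Section 2 collects background material. Section 3 derives a weighted field of values inclusion, valid for every $k$, and section 4 identifies the region of convergence. Section 5 measures the effect of outlying Ritz values on the exponential. Section 6 treats matrices with a small self-commutator, and section 7 gives our conclusions. The construction behind Theorem 4.2 is in Appendix A.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbb D$ for the closed unit disk, and $\langle g\rangle=\frac1{2\pi}\int_0^{2\pi}g(\theta)\,d\theta$. The matrix $\operatorname{Hess}(C)$ is obtained from $C$ by setting the entries below the first subdiagonal to zero. Throughout, matrices are complex, $\|b\|=1$, $k\ge2$, and $\Omega\subset\mathbb C$ is compact, convex and not a single point. Arithmetic is exact.

## 2 Background material

### 2.1 The truncated Arnoldi method

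Starting from $u_1=b$, the method computes unit vectors by

$$
h_{j+1,j}u_{j+1}=Au_j-\sum_{i=j-k+1}^{j}h_{ij}u_i,\qquad h_{ij}=u_i^*Au_j, \tag{2.1}
$$

where terms with nonpositive indices are omitted. As long as no breakdown occurs,

$$
u_i^*u_j=\delta_{ij}\quad(|i-j|\le k),\qquad Au_j\in\operatorname{span}\{u_{j-k+1},\dots,u_{j+1}\}. \tag{2.2}
$$

The banded Hessenberg matrix $H_d\in\mathbb C^{d\times d}$ therefore has entries

$$
h_{ij}=u_i^*Au_j\quad\text{if }1-k\le i-j\le1,\qquad h_{ij}=0\quad\text{otherwise}. \tag{2.3}
$$

We call its eigenvalues Ritz values. With $U_d=[u_1,\dots,u_d]$ we have $AU_d=U_dH_d+h_{d+1,d}u_{d+1}e_d^T$, and the truncated approximation is

$$
f_d^{\rm tr}=U_df(H_d)e_1 .
$$

The recurrence need not terminate when $d$ reaches the order of $A$, and we never assume that $U_d$ has full rank. Multiplying the $u_j$ by unimodular factors changes $H_d$ by a unitary diagonal similarity, and we do so freely.

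For $f(\zeta)=(z-\zeta)^{-1}$ we obtain the incomplete orthogonalization method for $(zI-A)x=b$. Its residual is

$$
r_d(z)=h_{d+1,d}\big(e_d^T(zI-H_d)^{-1}e_1\big)u_{d+1}=\frac{u_{d+1}}{p_d(z)},\qquad p_d(z)=\frac{\det(zI-H_d)}{h_{21}\cdots h_{d+1,d}}. \tag{2.4}
$$

We set $p_0=1$, and $\|r_d(z)\|=\infty$ if $p_d(z)=0$. If the process never breaks down and $H$ denotes its infinite matrix, the solutions of $\xi^TH=z\xi^T$ are the multiples of $(p_0(z),p_1(z),\dots)^T$.

If $f$ is analytic on and inside a contour $\Gamma$ enclosing the eigenvalues of $A$ and $H_d$, then

$$
f(A)b-f_d^{\rm tr}=\frac1{2\pi\imath}\int_\Gamma f(z)(zI-A)^{-1}r_d(z)\,dz. \tag{2.5}
$$

### 2.2 Tools from approximation theory

We use three known results.

* **Crouzeix–Palencia [14].** If $g$ is analytic near $F(M)$, then $\|g(M)\|\le(1+\sqrt2)\max_{F(M)}|g|$.
* **Jackson–Favard [15].** A real $2\pi$-periodic function with Lipschitz constant $\ell$ is uniformly within $\pi\ell/(2k+2)$ of a trigonometric polynomial of degree at most $k$.
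* **Bernstein–Walsh [16].** Let $\Phi$ map the exterior of $\Omega$ conformally onto the exterior of $\mathbb D$, with $\Phi(\infty)=\infty$. If $1<R<|\Phi(z)|$, polynomials of degree $m$ approximate $(z-\zeta)^{-1}$ with error $O(R^{-m})$, uniformly in a neighborhood of $\Omega$.

The number $1/|\Phi(z)|$ is the convergence factor in the field of values bound for the full Arnoldi method [17].

## 3 A weighted field of values inclusion

For $R>1$ let

$$
\kappa_R(\theta)=\sum_{m\le1}R^me^{-\imath m\theta}=\frac{Re^{-\imath\theta}}{1-e^{\imath\theta}/R},
$$

and define

$$
\Omega_R=\big\{\langle\kappa_R\phi\rangle:\ \phi:[0,2\pi]\to\Omega\text{ measurable}\big\},\qquad \widehat\Omega=\bigcap_{R>1}\Omega_R. \tag{3.1}
$$

The admissible $\phi$ form a convex, weakly compact subset of $L^2$, so these sets are convex and compact. Since $\langle\kappa_R\rangle=1$, they contain $\Omega$, and their construction commutes with complex affine maps. With $\sigma(\omega)=\max_{\zeta\in\Omega}\operatorname{Re}(\omega\zeta)$, maximizing pointwise in $\theta$ gives

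$$
\max_{\zeta\in\Omega_R}\operatorname{Re}(\omega\zeta)=\langle\sigma(\omega\kappa_R)\rangle. \tag{3.2}
$$

The next result replaces the inclusion of the projected field of values in $F(A)$, which holds for the full Arnoldi method. Conjugation by exponential weights is the device of Combes and Thomas [18]. We combine it with the usual representation of a Toeplitz Schur multiplier as an average over the circle.

**Theorem 3.1.** *Let $\Omega$ lie in a disk of radius $\rho$, and let $F(A)\subseteq\Omega+\delta\mathbb D$ with $\delta\ge0$. For $R>1$ put $D=\operatorname{diag}(R,R^2,\dots,R^d)$. Then*

$$
F(DH_dD^{-1})\subseteq K:=\Omega_R+\varepsilon\mathbb D,\qquad 
\varepsilon=\frac{R^2\delta+R^{1-k}\rho}{R-1}+\frac{\pi\rho}{k+1}\Big(R+\frac{R}{(R-1)^2}\Big).
$$

*Proof.* After a shift we may assume $\Omega\subseteq\rho\mathbb D$. Let $x\in\mathbb C^d$ be a unit vector, and set

$$
y(\theta)=\sum_{j=1}^dx_je^{-\imath j\theta}u_j,\qquad \kappa(\theta)=\sum_{m=1-k}^{1}R^me^{-\imath m\theta}.
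$$

By (2.3),

$$
x^*DH_dD^{-1}x=\langle\kappa\,y^*Ay\rangle .
$$

By (2.2), the nonnegative function $w=\|y\|^2$ has mean one, and its Fourier coefficients of orders $\pm1,\dots,\pm k$ vanish. Thus $\langle qw\rangle=\langle q\rangle$ for every trigonometric polynomial $q$ of degree at most $k$.

Let $|\omega|=1$. We have $|\kappa|\le R^2/(R-1)$ and $|\kappa-\kappa_R|\le R^{1-k}/(R-1)$. Since $y^*Ay\in wF(A)$, it follows that

$$
\operatorname{Re}\big(\omega\,x^*DH_dD^{-1}x\big)\le\langle\sigma(\omega\kappa_R)w\rangle+\frac{R^2\delta+R^{1-k}\rho}{R-1}.
$$

The function $\sigma(\omega\kappa_R)$ has Lipschitz constant at most $\ell=\rho(R+R/(R-1)^2)$. The Jackson–Favard theorem gives

$$
\langle\sigma(\omega\kappa_R)w\rangle\le\langle\sigma(\omega\kappa_R)\rangle+\frac{\pi\ell}{k+1}.
$$

As $\omega$ is arbitrary, the claim follows from (3.2). ∎

The set $K$ contains $F(A)$ and all Ritz values, and it does not depend on $d$. The Genocchi–Hermite representation of divided differences, also used in [1], now yields an a priori bound.

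**Corollary 3.2.** *In the setting of Theorem 3.1, let $z\notin K$ and let $f$ be analytic near $K$. Then*

$$
\|r_d(z)\|\le\frac{\|A\|R^{1-d}}{\operatorname{dist}(z,K)},\qquad
\|f(A)b-f_d^{\rm tr}\|\le(1+\sqrt2)\|A\|R^{1-d}\max_K|f'|. \tag{3.3}
$$

*Proof.* Put $X=DH_dD^{-1}$. Then $e_d^T(zI-H_d)^{-1}e_1=R^{1-d}e_d^T(zI-X)^{-1}e_1$ and $|h_{d+1,d}|\le\|A\|$. This proves the first bound.

By (2.5), the error equals $h_{d+1,d}R^{1-d}(e_d^T\otimes I)G(e_1\otimes u_{d+1})$, where

$$
G=\frac1{2\pi\imath}\int_\Gamma f(z)\,(zI-X)^{-1}\otimes(zI-A)^{-1}dz=\int_0^1f'\big(sX\otimes I+(1-s)I\otimes A\big)\,ds .
$$

The argument of $f'$ has its field of values in $K$. The Crouzeix–Palencia theorem gives the second bound. ∎

## 4 The exact region of convergence

Using several values of $R$ at once gives a sufficient condition for convergence.

**Theorem 4.1.** *Let $V$ be a bounded open convex neighborhood of $\widehat\Omega$. There are $\delta>0$, $k_0$, $c$ and $R>1$, depending only on $\Omega$ and $V$, with the following property. If $k\ge k_0$ and $F(A)\subseteq\Omega+\delta\mathbb D$, then for all $b$ and $d$ the Ritz values lie in $V$, and*

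$$
\|f(A)b-f_d^{\rm tr}\|\le cR^{-d}\max_{\partial V}|f|
$$

*for every $f$ analytic near $\overline V$.*

*Proof.* By compactness there are $R_1,\dots,R_s>1$ and $\eta>0$ with $\bigcap_l(\Omega_{R_l}+2\eta\mathbb D)\subset V$. Choose $\delta$ and $k_0$ so that $\varepsilon\le\eta$ in Theorem 3.1 for each $R_l$. Then $V$ contains the eigenvalues of $A$ and $H_d$.

Every $z\in\partial V$ has distance at least $\eta$ from one of the corresponding sets $K$, and hence also from $F(A)$. Insert the first bound of (3.3) into (2.5), and take $R=\min_lR_l$. ∎

No point of $\widehat\Omega\setminus\Omega$ can be omitted from this statement. Let $\mathcal N(\Omega,\delta)$ denote the set of square matrices, of any order, within distance $\delta$ of a normal matrix with spectrum in $\Omega$. These matrices satisfy $F(A)\subseteq\Omega+\delta\mathbb D$.

**Theorem 4.2.** *Let $z\in\widehat\Omega\setminus\Omega$ and $\delta>0$. There are $k_0$ and $P$ such that, for every $k\ge k_0$, some $A\in\mathcal N(\Omega,\delta)$ and some $b$ have the following properties.*

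1. *The process never breaks down, and $\liminf_{d\to\infty}|h_{21}\cdots h_{d+1,d}|^{1/d}\ge\operatorname{diam}(\Omega)/8$.*
2. *For every $d\ge Pk$, the matrix $H_d$ has an eigenvalue within $\delta$ of $z$.*
3. *The residuals satisfy $\|r_d(z)\|\to\infty$ as $d\to\infty$.*

The proof is given in Appendix A. Its starting point is that a diagonal block of $H_d$ of order at most $k$ is the Hessenberg part of a compression of $A$. In the full Arnoldi process this compression is already Hessenberg. We show that the truncated process can be steered to an essentially arbitrary compression, and that the eigenvalues of the resulting Hessenberg parts fill $\widehat\Omega$.

The two theorems give an exact criterion for linear systems.

**Corollary 4.3.** *For $z\notin\Omega$, the following statements are equivalent.*

1. *The point $z$ lies outside $\widehat\Omega$.*
2. *For some $\delta>0$ and all large $k$, the incomplete orthogonalization method for $(zI-A)x=b$ converges whenever $F(A)\subseteq\Omega+\delta\mathbb D$.*

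**Example 4.4.** For $\Omega=\mathbb D$, formula (3.2) shows that $\Omega_R$ is the disk of radius $\langle|\kappa_R|\rangle$. Therefore $\widehat\Omega=\varrho\,\mathbb D$, where

$$
\varrho=\min_{0<r<1}\frac{2}{\pi r}\int_0^{\pi/2}\frac{d\theta}{\sqrt{1-r^2\sin^2\theta}}\approx1.579 .
$$

Consider systems $(I-A)x=b$ with $\|A\|\le\beta<1$. For all large $k$, convergence is guaranteed if $\beta<1/\varrho\approx0.633$, and divergence is possible if $\beta>1/\varrho$.

**Example 4.5.** Let $\Omega=[0,1]$. The convex set $\Omega_R$ is symmetric about the real axis. By (3.2), it meets that axis in $[-\gamma_R,1+\gamma_R]$, where $\gamma_R=\langle\max(0,-\operatorname{Re}\kappa_R)\rangle$. Now

$$
\operatorname{Re}\kappa_R=R\cos\theta+\frac12+\frac{R^2-1}{2(R^2-2R\cos\theta+1)} .
$$

The last term is positive. On the arc $\cos\theta\le-\frac12$ it is at most $(R-1)/2$, so $\operatorname{Re}\kappa_R\le\cos\theta+\frac12$ there. Consequently

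$$
\inf_{R>1}\gamma_R=\lim_{R\downarrow1}\gamma_R=\big\langle\max(0,-\cos\theta-\tfrac12)\big\rangle=\frac{\sqrt3}{2\pi}-\frac16=:\gamma\approx0.109 .
$$

Thus $\widehat\Omega\cap\mathbb R=[-\gamma,1+\gamma]$. For the interval $[1,\ell]$, the origin belongs to $\widehat\Omega$ exactly when

$$
\ell\ge1+1/\gamma=10.17\ldots
$$

This is the critical condition number for nearly Hermitian positive definite systems. For an exactly Hermitian matrix, (2.1) is the Lanczos process, so $\delta=0$ cannot be allowed in Theorem 4.2.

For general $\Omega$, the same computation shows that $\widehat\Omega$ contains every chord of $\Omega$ extended at both ends by $\gamma$ times its length. In particular, $\widehat\Omega\ne\Omega$.

**Remark 4.6.** Theorem 4.2 is a worst-case statement. Its examples pass through near-breakdowns, so some early iterates can be very accurate, and property 3 requires a finely tuned shift. The persistence of the outlying Ritz value, on the other hand, survives sufficiently small perturbations of $A$ and $b$; see Lemma A.4.

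## 5 On the role of outlying Ritz values for the exponential

For an entire function, (3.3) guarantees convergence for every $k$. This agrees with the observation in [1, section 6] that the contribution of an outlier eventually becomes negligible. We now determine how long this can take.

For $0<\delta\le1/100$, let $\mathcal D_\delta$ consist of the matrices in $\mathcal N([-1,0],\delta)$ whose field of values lies in the closed left half-plane. For $t>0$ define

$$
\mathcal E_k(d,t)=\sup_{A\in\mathcal D_\delta,\ \|b\|=1}\|e^{tA}b-U_de^{tH_d}e_1\| .
$$

**Theorem 5.1.** *There are absolute constants $c_0,c_1>0$ with the following properties.*

1. *For all $k$, $d$ and $t$, we have $\mathcal E_k(d,t)\le2^{-d}e^{c_1t}$.*
2. *For every $k\ge k_0(\delta)$ there is $d_0$ such that $\mathcal E_k(d,t)\ge e^{c_0t}$ whenever $d_0\le d\le c_0t$.*

*Proof.* Write $w(\tau)=e^{\tau A}b-U_de^{\tau H_d}e_1$. For $R=2$, the set $K$ of Theorem 3.1 lies in a disk of absolute radius. By (3.3), there is an absolute constant $c_1\ge1$ that bounds $\|A\|$ and the moduli of the Ritz values and satisfies

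$$
\|w(\tau)\|\le2^{-d}e^{c_1|\tau|}\qquad(\tau\in\mathbb C). \tag{5.1}
$$

This proves part 1.

For part 2, apply Theorem 4.2 to $\Omega=[-1,0]$ with $z=1/10$ and tolerance $\delta/2$, as permitted by Example 4.5. Subtract $(\delta/2)I$ from the resulting matrix. We obtain $A\in\mathcal D_\delta$ such that, for all $d\ge d_0$, the matrix $H_d$ has an eigenvalue $\zeta$ with $\operatorname{Re}\zeta\ge0.09$, and $|h_{21}\cdots h_{d+1,d}|\ge10^{-d}$.

Let $q(x)=\det(xI-H_d)/(x-\zeta)$. The vector $q(H_d)e_1$ is an eigenvector for $\zeta$, with last entry $h_{21}\cdots h_{d,d-1}$. Since $w'-Aw=h_{d+1,d}(e_d^Te^{\tau H_d}e_1)u_{d+1}$, we have

$$
q(\partial_\tau)(\partial_\tau-A)w(\tau)=h_{21}\cdots h_{d+1,d}\,e^{\tau\zeta}u_{d+1}. \tag{5.2}
$$

Put $s=1/(300c_1)$, and choose $0<c_0\le s$ with $c_0(1+\log(10+10c_1))<0.035$. Suppose that $d_0\le d\le c_0t$ and that $\|w\|\le e^{c_0t}$ on $[0,t]$.

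Consider the subharmonic function $\log\|w\|$ on the two half-disks with diameter $[0,t]$. On the semicircles it is at most $c_1t$, by (5.1). At points with $|\tau-t/2|\le st$, the semicircle has harmonic measure at most $\frac4\pi\arctan(2s)\le3s$. Hence

$$
\|w(\tau)\|\le e^{(c_0+0.01)t}\qquad(|\tau-t/2|\le st).
$$

Because $d\le st$, Cauchy's estimate gives the same bound for all derivatives of order at most $d$ at $t/2$. Evaluating (5.2) there yields

$$
10^{-d}e^{0.045t}\le(1+c_1)^de^{(c_0+0.01)t},
$$

which contradicts the choice of $c_0$.

Thus $\|w(\tau)\|>e^{c_0t}$ for some $\tau\in(0,t]$. The matrix $(\tau/t)A$ belongs to $\mathcal D_\delta$ and has this error at time $t$. ∎

For comparison, every $A\in\mathcal D_\delta$ has its field of values in the Bernstein ellipse of $[-1,0]$ with parameter $e^{2\sqrt\delta}$. Truncating the Chebyshev series in the standard bound [5, Theorem 4.1] shows that the full Arnoldi error is $O(\delta^{-1/2}e^{5\delta t-2\sqrt\delta\,d})$. For large $t$, the full method therefore needs at most $3\sqrt\delta\,t$ steps to reach a fixed tolerance. A guarantee for the truncated method requires $c_0t$ steps, with $c_0$ independent of $\delta$ and $k$.

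The lower bound does not rely on rank deficiency of $U_d$. For given $d$, append to $A$ a diagonal block with $d$ distinct entries in $[-1,0]$, and give $b$ tiny nonzero components there. Then $U_d$ has full rank, and the error changes arbitrarily little.

## 6 Matrices with a small self-commutator

We next give a condition under which outliers are rare and the rate is close to that of the full method. In this section $\|A\|\le1$, $F(A)\subseteq\Omega$, and

$$
\nu=\|A^*A-AA^*\|,\qquad\vartheta=\frac{1+d\nu}{k}.
$$

The following inequality is in the spirit of Akaike's monotonicity argument for steepest descent [19].

**Proposition 6.1.** *For $1\le j\le d$,*

$$
\sum_{i\le j<l\le d}|h_{il}|^2\le|h_{j+1,j}|^2+j\nu\le k\vartheta .
$$

*Proof.* The $i$th column of coefficients, including $h_{i+1,i}$, has norm $\|Au_i\|$. By (2.2), (2.3) and Bessel's inequality, the $i$th row has squared norm at most $\|A^*u_i\|^2\le\|Au_i\|^2+\nu$. Sum over $i\le j$ and cancel $\|H_j\|_F^2$. ∎

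**Theorem 6.2.**

1. *The Ritz values $\lambda_1,\dots,\lambda_d$ satisfy $\frac1d\sum_i\operatorname{dist}(\lambda_i,F(A))^2\le6\vartheta$.*
2. *Let $z\notin\widehat\Omega$ and $1<R<|\Phi(z)|$. There are $c,\vartheta_0>0$, depending only on $\Omega$, $z$ and $R$, such that $\|r_d(z)\|\le cR^{-d}$ whenever $\vartheta\le\vartheta_0$.*

*Proof.* Split $1,\dots,d$ into consecutive blocks of length $m\le\lceil k/2\rceil$, the last possibly shorter. Let $C_\alpha$ be the compression of $A$ to the vectors of block $\alpha$. Then $F(C_\alpha)\subseteq F(A)$, and the corresponding diagonal block of $H_d$ is $B_\alpha=\operatorname{Hess}(C_\alpha)$.

If $j$ and $l\ge j+2$ lie in the same block, (2.2) gives $u_l^*Au_j=u_l^*\sum_{j-i>k/2}h_{ij}u_i$. By Bessel's inequality and Proposition 6.1, summed over $j$,

$$
\sum_\alpha\|C_\alpha-B_\alpha\|_F^2\le\sum_{j-i>k/2}|h_{ij}|^2\le\frac2k\sum_{i<j}(j-i)|h_{ij}|^2\le2d\vartheta. \tag{6.1}
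$$

For part 1, take $m=\lceil k/2\rceil$. There are at most $2d/k$ boundaries between blocks. The squared moduli of the entries crossing any one boundary sum to at most $k\vartheta+1\le2k\vartheta$. Hence $\|H_d-\bigoplus C_\alpha\|_F^2\le6d\vartheta$. Comparing the diagonal entries of these two matrices in a Schur basis of $H_d$, as in Hansmann [20], proves the claim.

For part 2, choose $R_0$ with $z\notin\Omega_{R_0}$. If $\vartheta_0$ is small, then $k\ge1/\vartheta_0$ is large. Theorem 3.1 then bounds all the matrices $DH_jD^{-1}$ and their resolvents at $z$. Below, $c$ denotes constants independent of $m$, $k$ and $d$.

Let block $\alpha$ consist of $i,\dots,j$, and let $G$ be the corresponding trailing block of $(zI-H_j)^{-1}$. By Cramer's rule,

$$
p_{i-1}(z)/p_j(z)=h_{j+1,j}\,e_{j-i+1}^TGe_1 . \tag{6.2}
$$

The weighted resolvent bound shows that this ratio has modulus at most $c$. Taking a Schur complement gives $(zI-B_\alpha)Ge_1=(1+\mu)e_1$, where

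$$
\mu=h_{i,i-1}\,e_{i-1}^T(zI-H_{i-1})^{-1}H_{1:i-1,\,i:j}\,Ge_1 ,
$$

and $\mu=0$ for the first block. The number $\mu$ is unchanged when $H_j$ is replaced by $DH_jD^{-1}$, so $|\mu|\le c$.

Fix $R<R_1<R_2<|\Phi(z)|$ and a small $\eta>0$. Call a block good if it has length $m$ and $\|C_\alpha-B_\alpha\|\le\eta$. For such a block, $F(B_\alpha)\subseteq\Omega+\eta\mathbb D$. Also $e_m^Tq(B_\alpha)e_1=0$ for every polynomial $q$ of degree at most $m-2$. The Bernstein–Walsh and Crouzeix–Palencia theorems therefore bound (6.2) by $cR_2^{-m}$. Fix $m$ so large that this is at most $R_1^{-m}$.

By (6.1), at most $1+2d\vartheta/\eta^2$ blocks are not good. Multiplying (6.2) over all blocks gives

$$
\|r_d(z)\|\le R_1^{-d}(cR_1^m)^{1+2d\vartheta/\eta^2}.
$$

For small $\vartheta_0$ this proves the claim. ∎

For normal matrices, $\vartheta=1/k$ does not depend on $d$. In general the theorem applies as long as $d\nu\ll k$. Rare outliers together with a nearly unchanged rate are consistent with the behavior reported in [1].

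## 7 Conclusions

We have determined the region in which $f$ must be free of poles for the truncated Arnoldi method to converge under a field of values assumption, for all large truncation lengths. This region is $\widehat\Omega$, and it does not shrink to $\Omega$ as $k$ grows. Outlying Ritz values can cause divergence for well-conditioned, nearly Hermitian systems, and they make the worst-case step count for $e^{tA}b$ linear in $t$. None of the upper bounds involves the conditioning of the basis.

Some questions remain open. Our lower bounds require $k\ge k_0$, and we have not estimated $k_0$; for small $k$, Theorem 3.1 gives only a sufficient condition. We do not claim that the rates in (3.3) are optimal. Exactly normal matrices may admit a smaller region, and rounding errors have not been considered.

## Appendix A Proof of Theorem 4.2

We first find a compression whose Hessenberg part has the eigenvalue $z$ (A.1). We then build a sequence that satisfies (2.2) and exhibits this compression, but has breakdowns (A.2 and A.3). Finally, we remove the breakdowns (A.4) and control the process for all later steps (A.5).

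### A.1 Eigenvalues of Hessenberg parts

The following construction uses a slowly varying symbol, as do the pseudomodes of Trefethen and Chapman [21].

**Lemma A.1.** *Let $z\in\widehat\Omega$ and $\delta>0$. There are $M\in\mathcal N(\Omega,\delta)$ and orthonormal vectors $v_1,\dots,v_L$, with $L\ge2$, such that $C=(v_i^*Mv_j)$ has nonzero subdiagonal entries and $z$ is an eigenvalue of $\operatorname{Hess}(C)$.*

*Proof.* Let $\Omega\subseteq\rho\mathbb D$ and $0<\eta<1/2$, and put $J=[1+\eta^2,1/\eta]$. For each $R\in J$, some finitely valued $\phi$ with values in $\Omega$ satisfies $|\langle\kappa_R\phi\rangle-z|<\eta$. This inequality persists for nearby $R$. Hence there are finitely many such functions $\phi_1,\dots,\phi_s$, and continuous $\chi_\alpha\ge0$ on $J$ with $\sum_\alpha\chi_\alpha^2=1$, for which

$$
\Big|\sum_{m\le1}R^m\sum_\alpha\chi_\alpha(R)^2\widehat\phi_\alpha(m)-z\Big|<\eta\qquad(R\in J). \tag{A.1}
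$$

Here $\widehat\phi(m)=\langle\phi e^{-\imath m\theta}\rangle$.

Let $R_1>\dots>R_{L+1}$ be equispaced from $1/\eta$ to $1+\eta^2$. The functions $v_j=(\chi_\alpha(R_j)e^{\imath j\theta})_\alpha$ are orthonormal in $L^2(d\theta/2\pi;\mathbb C^s)$. Multiplication by $\operatorname{diag}(\phi_\alpha)$ is a normal operator with finite spectrum in $\Omega$. The spectral projections of $v_1,\dots,v_{L+1}$ span a finite-dimensional reducing subspace; let $M_0$ be the restriction to it. Then

$$
c_{ij}:=v_i^*M_0v_j=\sum_\alpha\chi_\alpha(R_i)\chi_\alpha(R_j)\widehat\phi_\alpha(i-j),\qquad|c_{ij}|\le\rho .
$$

Put $\xi_1=1$, $\xi_{j+1}=R_j\xi_j$, and $z_j=\sum_{i=1}^{j+1}c_{ij}\xi_i/\xi_j$ for $j\le L$. We compare $z_j$ with the series in (A.1) at $R=R_j$, as $L\to\infty$.

* For fixed $m=i-j$, corresponding terms differ by $o(1)$, uniformly in $j$.
* For $m\le0$, both terms are bounded by $\rho(1+\eta^2)^m$.
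* The terms with $m\le-j$ are absent from $z_j$, and their sum has modulus at most $\rho R_j^{1-j}/(R_j-1)$. This is at most $2\rho\eta$ for $j\ge j_0(\eta)$. For large $L$ the same holds for $j<j_0(\eta)$, since then $R_j\to1/\eta$.

Thus $\max_j|z_j-z|\le2(1+\rho)\eta$ for large $L$.

Let $C$ be $(c_{ij})_{i,j\le L}$ with $z-z_j$ added to its $j$th diagonal entry. For $\xi=(\xi_1,\dots,\xi_L)^T$ we get

$$
\xi^T(\operatorname{Hess}(C)-zI)=-c_{L+1,L}\xi_{L+1}e_L^T .
$$

Adding $c_{L+1,L}\xi_{L+1}\xi/\|\xi\|^2$ to the last column makes the right-hand side zero. For large $L$ this correction has norm at most $2\rho\eta$, because $\xi_{L+1}^2/\|\xi\|^2\to(1+\eta^2)^2-1$.

Apply both corrections to $M_0$, with $\eta$ small. A further arbitrarily small perturbation makes the subdiagonal entries nonzero, and a small shift restores the eigenvalue $z$. ∎

### A.2 Reaching an arbitrary orthonormal basis

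A *list* for a matrix $B$ is an ordered orthonormal basis of a $B$-invariant subspace. We allow three moves.

* **(M1)** Insert one vector at any position, provided the result is a list.
* **(M2)** Delete some vectors, provided the result is a list.
* **(M3)** Replace a group of consecutive vectors by an orthonormal basis of their span in which the compression of $B$ is upper triangular.

**Lemma A.2.** *Let $M$ act on a space $E$ with orthonormal basis $v_1,\dots,v_m$, and let $\delta>0$. There is a matrix $B$ on a larger space such that:*

* *$E$ is invariant and $B|_E=M$;*
* *$\|B-M\oplus\Lambda\|\le\delta$ for a diagonal $\Lambda$ with entries in $F(M)$;*
* *finitely many moves lead from the empty list to $(v_1,\dots,v_m)$, and the vectors occurring in them span the whole space.*

*Proof.* Add a unit vector $w\perp E$ with $Bw=\lambda w$ for some $\lambda\in F(M)$, and put $E'=E\oplus\operatorname{span}\{w\}$. Let $\epsilon>0$ be small and $\tau=\epsilon^{7/2}$. Implied constants do not depend on $\epsilon$.

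*Step 1: replacing a weakly coupled pair.* Suppose the current list is a basis of $E'$. Let $x,y$ be an orthonormal basis of the span of two consecutive vectors, and put

$$
a=x^*Bx,\qquad a'=y^*By,\qquad c=y^*Bx .
$$

Assume $c=O(\tau)$. We show how to replace the two vectors by $x,y$.

Add three new orthonormal directions $g_1,g_2,g_3$, and let $X=\operatorname{span}\{x,y,g_1,g_2,g_3\}$. Define

$$
q=g_3+\epsilon y-\epsilon^5g_2,\qquad r=g_2+\epsilon g_1+\xi x+\epsilon^4y,\qquad r'=x+\epsilon g_1,
$$

where $\xi=\epsilon^4/\big((1+\epsilon^2)\|q\|^2-\epsilon^2\big)$. Neighbors in the sequence $g_3,r,q,r',y,x$ are orthogonal. Put

$$
\beta=c\epsilon/\xi,\qquad\mu'=a'-\beta\epsilon^3,\qquad\mu=a'+c(\xi+\epsilon^2)/\epsilon^4 .
$$

Define $\widetilde B$ on $X$ as the compression of $B$ on $\operatorname{span}\{x,y\}$, extended by

$$
\widetilde Bg_3=\mu' g_3,\qquad\widetilde Br=\mu r+\beta\|r\|^2g_3,\qquad\widetilde Br'=ar'+c(1+\epsilon^2)\epsilon^{-1}q. \tag{A.2}
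$$

Set $Bg_i=\widetilde Bg_i$, so that $\widetilde B$ is the compression of $B$ to $X$. Evaluating both sides on the basis $x,y,g_3,r,r'$ verifies that

$$
q^*\widetilde B=\mu' q^*+\beta r^*,\qquad y^*\widetilde B=a'y^*+c\,r'^*. \tag{A.3}
$$

The value of $\xi$ is exactly what the first identity requires on $r'$.

Insert $g_3$ after the given pair. Between the pair and $g_3$, insert successively the two vectors of a Schur basis for the compression to $\operatorname{span}\{g_1,g_2\}$. Five consecutive vectors now span $X$, with $g_3$ last.

Apply (M3) alternately to the first four and the last four of them. Any eigenvector of a compression can be placed first in a Schur basis, and any left eigenvector can be placed last. By (A.2), (A.3) and $\widetilde Bx=ax+cy$, we can therefore place, after normalization,

$$
r\text{ first},\quad q\text{ last},\quad r'\text{ first},\quad y\text{ last},\quad x\text{ first},
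$$

in this order. The middle three vectors now span $\operatorname{span}\{g_1,g_2,g_3\}$, and we delete them.

To estimate the new columns, note that $\xi=O(\epsilon^4)$ and that $\beta$, $\mu-a'$ and $\mu'-a'$ are $O(\epsilon^{1/2})$. Moreover,

$$
\begin{aligned}
\widetilde Bg_1&=ag_1+c\epsilon y+c(1+\epsilon^2)\epsilon^{-2}(g_3-\epsilon^5g_2),\\
\widetilde Bg_2&=\mu r+\beta\|r\|^2g_3-\epsilon\widetilde Bg_1-\xi\widetilde Bx-\epsilon^4\widetilde By .
\end{aligned}
$$

Thus the new diagonal block is $\operatorname{diag}(a,a',a')+O(\epsilon^{1/2})$, with $a,a'\in F(M)$. The components of the new columns in $E'$ are $O(\epsilon^4)$.

*Step 2: a small rotation of an arbitrary pair.* Suppose the list is a basis of $E$, with consecutive vectors $x,y$. For real $|\theta|\le\tau^2$ let

$$
x'=x\cos\theta+y\sin\theta,\qquad y'=-x\sin\theta+y\cos\theta .
$$

Insert $w$ between $x$ and $y$. Let $\tilde y$ and $\tilde x$ be the normalizations of $y+\tau w$ and $x'-\tau^{-1}\sin\theta\,w$. Consider the triples

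$$
(x,w,y)\to(x,\ast,\tilde y)\to(\tilde x,\ast,\tilde y)\to(\tilde x,\ast,y')\to(x',w,y').
$$

In each triple the outer vectors are orthogonal. The middle vector completes an orthonormal basis of $\operatorname{span}\{x,w,y\}$ and can be taken as $w+O(\tau)$.

Each arrow replaces two consecutive vectors within their span. One member of the new pair is $w+O(\tau)$, and the other is within $O(\tau)$ of $E$. Their coupling is therefore $O(\tau)$, and Step 1 applies. Finally, delete $w$.

*Step 3.* Insert a Schur basis of $M$, one vector at a time. It can be transformed into $v_1,\dots,v_m$ by finitely many real rotations of consecutive vectors and multiplications by unimodular scalars. The latter are instances of (M3). Split each rotation into $O(\tau^{-2})$ rotations of the kind in Step 2, performing at least one in total.

Step 1 is used $O(\epsilon^{-7})$ times, each time with new directions. The block of $B$ mapping all these directions into $E'$ has squared Frobenius norm $O(\epsilon^{-7}\epsilon^8)=O(\epsilon)$. The new diagonal blocks form a direct sum. Hence $\|B-M\oplus\Lambda\|=O(\epsilon^{1/2})$. ∎

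### A.3 A sequence with breakdowns

A *weak run* is a sequence $u_1,\dots,u_T$ satisfying (2.2), the second condition being required for $j<T$. Its coefficients are defined by (2.3). An index $j<T$ is a *stop* if $h_{j+1,j}=0$. The stops divide the sequence into *chains*. A weak run without stops is, up to unimodular factors, the output of (2.1) for $b=u_1$.

It suffices to prove Theorem 4.2 with $5\delta$ in place of $\delta$, assuming $\operatorname{dist}(z,\Omega)>5\delta$. Take $M$, $C$ and $v_1,\dots,v_L$ from Lemma A.1. Complete these vectors to an orthonormal basis $v_1,\dots,v_m$ of the space $E$ on which $M$ acts. Lemma A.2 gives $B\in\mathcal N(\Omega,2\delta)$ and a sequence of lists.

Fix $\lambda\in\Omega$. Let $\Sigma$ consist of $\lambda$, the eigenvalues of $B$, and the numbers $v^*Bv$ for all vectors $v$ in the lists. This is a finite subset of $\Omega+2\delta\mathbb D$. None of these data depends on $k$.

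Put $N=k+1$, with $k$ large. Choose $\zeta_1,\zeta_2\in\Omega$ at distance $\operatorname{diam}\Omega$. Let $J$ be the tridiagonal matrix of order $N-|\Sigma|$ with diagonal entries $(\zeta_1+\zeta_2)/2$ and off-diagonal entries $(\zeta_1-\zeta_2)/4$. It is normal, with spectrum in $\Omega$. Obtain $Z_1$ from $\operatorname{diag}(\Sigma)\oplus J$ by replacing its zero subdiagonal entries by $\delta$, and set

$$
Z=Z_1+\delta e_1e_N^T\in\mathcal N(\Omega,3\delta).
$$

The characteristic polynomial $\chi$ of $Z_1$ vanishes on $\Sigma$. That of $Z$ is $\chi-\pi_0$, where $\pi_0\ne0$ is $\delta$ times the product of the subdiagonal entries. In particular, $Z$ has no eigenvalue in $\Sigma$.

We construct a weak run for $A_0=B\oplus\lambda I\oplus Z$. Divide the indices into *passes* of length $N$, and call the positions within a pass *slots*. Conditions (2.2) for the vector in slot $s$ read as follows:

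* it is orthogonal to the rest of its pass and to slots $>s$ of the previous pass;
* its image lies in the span of slots $\le s+1$ of its pass and slots $\ge s+2$ of the previous pass.

Here slot $N+1$ means the first slot of the next pass. All slots not specified below contain *idle* vectors. These form an orthonormal basis for the summand $\lambda I$, and each is used once.

*First stage.* Use one pass for each list, placing its vectors in order. Vectors untouched by a move keep their slots. An inserted vector takes a new slot in the appropriate gap. In (M3), the new group takes new slots after the whole old group and before the next list vector. The number of moves is independent of $k$. For large $k$, we can therefore keep all slots ever used more than $L+1$ apart from one another and from the ends of the pass.

The orthogonality conditions hold, because in (M3) the new group comes after the old one. For a list vector outside a new group, the permitted span contains an entire list to which that vector belongs, and hence contains its image. For a vector in a new group, only the later members of that group are missing from the permitted span. They are not needed, since the compression is upper triangular.

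*Second stage.* The list is now $(v_1,\dots,v_m)$. Use $L-1$ further passes. In the $a$th, move $v_{L-a}$ to the slot directly before $v_{L-a+1}$, leaving the other vectors in place. No vector moves to an earlier slot, and the permitted span for every $v_i$ contains $E$. Thus (2.2) holds. The last of these passes contains the chain $v_1,\dots,v_L$.

*Third stage.* The final pass consists of the standard basis for the summand $Z$. From there, (2.1) repeats this basis periodically without stops.

The total length is $T\le Pk$, with $P$ independent of $k$. Before the final pass, the only chains of length greater than one are the chains $v_a,\dots,v_L$ of the second stage. We call them *long chains*.

The infinite matrix of the periodically continued weak run is

$$
H^0=H'\oplus H''. \tag{A.4}
$$

The finite matrix $H'$ is block upper triangular, with $\operatorname{Hess}(C)$ as a diagonal block. So $z$ is an eigenvalue of $H'$. The matrix $H''$ consists of copies of $Z_1$ joined by subdiagonal entries $\delta$. Its field of values lies in $\Omega+3\delta\mathbb D$.

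### A.4 Removing the breakdowns

Let $A_1$ be the direct sum of $A_0$ and one scalar $h_{jj}$ for each chain $\{u_j\}$ of length one. After reordering the summands,

$$
A_1=Y\oplus Z\in\mathcal N(\Omega,3\delta),
$$

where all eigenvalues of $Y$ lie in $\Sigma$.

**Lemma A.3.** *There are matrices arbitrarily close to $A_1$ that have runs without stops arbitrarily close to $u_1,\dots,u_T$.*

*Proof.* Starting from $A=A_0$, we remove the stops one at a time, from last to first. Each removal leaves the vectors preceding the affected chain, and their images, unchanged. It perturbs the other data by an arbitrarily small amount.

For the end $j$ of a long chain not yet treated, let $G_j$ be the orthogonal complement of $u_1,\dots,u_j$ in the current space. We maintain the property

$$
E\oplus G_j\text{ is }A\text{-invariant and contains }u_l\text{ for all }l>j. \tag{A.5}
$$

Initially this holds, since $G_j$ is spanned by the later idle vectors and the summand $Z$.

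Let $u_i,\dots,u_j$ be the chain ending at the last stop. It suffices to perturb it so that the recurrence passes step $j$ and produces a vector close to a unimodular multiple of $u_{j+1}$. There are no later stops, so the remaining vectors can then be recomputed by continuity. Since $i=1$ or $i-1$ is a stop, we may change $u_i$ in any direction orthogonal to its predecessors.

*Case $i=j$.* Add a new unit direction $t$, define $At=h_{jj}t+\tau u_{j+1}$, and replace $u_j$ by $\tilde u_j=(u_j+\tau t)/\sqrt{1+\tau^2}$. Then

$$
A\tilde u_j=h_{jj}\tilde u_j+\frac{\sum_{l<j}h_{lj}u_l+\tau^2u_{j+1}}{\sqrt{1+\tau^2}} .
$$

For every $\tau>0$, the next vector is exactly $u_{j+1}$.

*Case $i<j$.* This is a long chain. Let $\Pi$ be the orthogonal projector onto $G_j$, and let $\bar A$ be the compression of $A$ to $G_j$. Let $p$ be the characteristic polynomial of $H_{i:j,\,i:j}$. After adding a small multiple of $\Pi$ to $A$, we may assume that $p(\bar A)$ is invertible.

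The span of $u_{j-k+1},\dots,u_j$ contains $E$, so (A.5) gives $u_{j+1}\in G_j$. Put $t=p(\bar A)^{-1}u_{j+1}$. Replace $u_i$ by the normalization of $u_i+\tau t$, and run (2.1) up to step $j$. Denote its right-hand side at that step by $r_\tau$.

The earlier vectors entering these steps either belong to $E$ or are idle, and the idle ones are orthogonal to $E\oplus G_j$. Thus the new vectors and $r_\tau$ lie in $E\oplus G_j$. Since $AE\subseteq E$, applying $\Pi$ to the recurrence gives

$$
\Pi r_\tau=\tau c_\tau\,p_\tau(\bar A)t,\qquad p_\tau\to p,\quad c_\tau\to c\ne0\quad(\tau\downarrow0).
$$

Here $p_\tau$ is the characteristic polynomial of the perturbed block. The vector $r_\tau$ is orthogonal to the perturbed $u_{j-k+1},\dots,u_j$, so its component in $E$ is $o(\|r_\tau\|)$. Hence $r_\tau\ne0$ for small $\tau>0$, and its direction tends to that of $p(\bar A)t=u_{j+1}$, up to a unimodular factor.

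It remains to check (A.5) for the end $j_0<i$ of an earlier long chain. In both cases, $t$ lies in $G_{j_0}$, and the change of $A$ has its range in $E\oplus G_{j_0}$. The recomputed vectors stay in this space, because each vector of index at most $j_0$ that enters their recurrence either lies in $E$ or is orthogonal to $E\oplus G_{j_0}$. ∎

### A.5 Stability of the periodic part

**Lemma A.4.** *For every $\epsilon>0$ there is $\eta>0$ with the following property. Suppose that $\|A-A_1\|\le\eta$ and that one pass of the process for $A$ is within $\eta$ of the standard basis for $Z$. Then the process never breaks down afterwards. Up to unimodular factors, all later vectors stay within $\epsilon$ of the periodic repetition of that basis.*

*Proof.* The spectra of $Y$ and $Z$ are disjoint. Hence $A$ has an $N$-dimensional invariant subspace $\mathcal Z$ within $O(\eta)$ of the summand $Z$. Its compression $\bar A$ to $\mathcal Z^\perp$ is unitarily similar to $Y+O(\eta)$. Count indices from the given pass, and let $y_j$ be the component of $u_j$ in $\mathcal Z^\perp$. Then

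$$
h_{j+1,j}y_{j+1}=\bar Ay_j-\sum_{i=j-k+1}^jh_{ij}y_i. \tag{A.6}
$$

Consider first this linear recurrence with the limiting data $Y$ and $H''$. All vectors of a pass are polynomials in $Y$ applied to its first vector. The first vector of the next pass is obtained by applying $\chi(Y)/\pi_0$, which is nilpotent. Thus, for some $n_0$, any initial data are mapped to zero in $n_0$ passes.

By continuity, there is $\epsilon_0>0$ such that the following holds for small $\eta$. As long as the $u_j$ stay within $\epsilon_0$ of the periodic sequence, no breakdown occurs, and every $n_0$ passes of (A.6) halve the norm of the data. During this time, and for one further step,

$$
\|y_j\|\le c\eta\,2^{-j/(n_0N)} .
$$

The $N$ orthonormal vectors $u_{j-k},\dots,u_j$ therefore span a space at distance $O(\eta2^{-j/(n_0N)})$ from $\mathcal Z$. The vector $u_{j+1}$ is equally close to $\mathcal Z$, and it is orthogonal to all of these vectors except $u_{j-k}$. With a suitable unimodular factor,

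$$
\|u_{j+1}-u_{j-k}\|\le c'\eta\,2^{-j/(n_0N)} .
$$

These bounds sum to $O(\eta)$. For small $\eta$, induction shows that the vectors never leave the neighborhood of radius $\min(\epsilon,\epsilon_0)$. ∎

*Proof of Theorem 4.2.* Fix a large $k$. Lemmas A.3 and A.4 give $A\in\mathcal N(\Omega,4\delta)$ and $b$ for which the process never breaks down, and whose infinite matrix $H$ is entrywise as close to $H^0$ as we wish, uniformly in the entries. Both matrices are supported on $k+1$ diagonals. So $\|H-H^0\|$, as an operator norm on $\ell^2$, is also as small as we wish.

In each period of $H''$, there are $|\Sigma|+1$ subdiagonal entries equal to $\delta$, and the others have modulus $\operatorname{diam}(\Omega)/4$. Since $|\Sigma|$ is independent of $k$, property 1 follows for large $k$.

Choose a circle around $z$, of radius at most $\delta$, that avoids the eigenvalues of $H'$. The closed disk it bounds has distance at least $\delta$ from $F(H'')$. By (A.4), the resolvents of $H^0$ and of its leading sections of order $d\ge T$ are uniformly bounded on the circle. The associated Riesz projections have finite, nonzero rank. If $\|H-H^0\|$ is small enough, the same is true for $H$ and for all $H_d$ with $d\ge T$.

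Thus every such $H_d$ has an eigenvalue inside the circle. The transpose $H^T$ also has a Riesz projection of finite, nonzero rank there. It therefore has an eigenvalue $z'$ with $|z'-z|\le\delta$ and an eigenvector in $\ell^2$. By section 2.1, this eigenvector is a multiple of $(p_d(z'))_{d\ge0}$. Hence $p_d(z')\to0$, and (2.4) gives $\|r_d(z')\|\to\infty$.

Finally, replace $A$ by $A+(z-z')I\in\mathcal N(\Omega,5\delta)$. The basis vectors are unchanged and the Ritz values are shifted by $z-z'$. This proves properties 2 and 3. ∎
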